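# On Uniform Convergence under Spectral Independence: Separating Concentration from Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for dependent data typically rest on assumptions stated in total variation, such as β-mixing or Dobrushin's condition. Much of the modern theory of high-dimensional distributions instead measures dependence spectrally. We settle whether such spectral conditions suffice for uniform convergence over VC classes: they do not. We construct one class of VC dimension two with the following property. For every $n$ and $\lambda>0$, there is an exchangeable sample of size $n$ whose generalization gap is at least $1-\lambda$ with probability one. This sample is spectrally independent and satisfies the Efron–Stein and McDiarmid inequalities under every conditioning, with constants within a factor $1+\lambda$ of the independent case. Every proper learner fails on samples of this kind. In contrast, an Efron–Stein inequality alone implies uniform convergence for every class of VC dimension one and every class of finite Littlestone dimension. Dimension two is therefore exactly where the spectral theory breaks down.

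## 1 Introduction

For independent data, finite VC dimension guarantees that empirical frequencies converge uniformly, at a rate that does not depend on the distribution [18]. Observations collected over time, in space or on a network are rarely independent. This has motivated a long effort to identify the forms of weak dependence under which the guarantee survives.

One line of work controls dependence in total variation. Yu [21] obtained rates for β-mixing sequences, and Mohri and Rostamizadeh [16] gave the corresponding Rademacher bounds. For data with no temporal order, Dagan, Daskalakis, Dikkala and Jayanti [9] proved learnability under Dobrushin's condition and uniform convergence under a stronger logarithmic condition. They also pointed to other types of dependence as a direction for further study. A recent preprint [22] obtains sharp rates under Dobrushin's condition alone.

A second line of work controls dependence through variances. Spectral independence [3, 7] bounds the covariance of the coordinates under every conditioning, and it underlies optimal mixing results beyond Dobrushin's regime [8]. A closely related condition is an approximate Efron–Stein inequality, which Dobrushin's condition implies [20]. Strong spectral conditions also yield Chernoff bounds [11], and hence uniform convergence over any fixed finite class.

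These results leave open (i) whether spectral conditions give distribution-free uniform convergence over VC classes, (ii) whether optimal concentration under every conditioning would help, and (iii) which classes generalize from variance bounds alone. Our *contributions* are the following.

**(i) A counterexample of VC dimension two.** For one fixed class, the generalization gap can be arbitrarily close to $1$ at every sample size, while the spectral and concentration constants are arbitrarily close to those of independent data. No proper learner succeeds on all such samples (Theorem 1).

**(ii) Expanding chains in a set system of bounded dimension.** We construct arbitrarily long random chains of nested sets in which disjoint groups of levels are almost uncorrelated, even after conditioning on other levels. Among any three sets of the system, one contains the intersection of the other two (Propositions 2–5).

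**(iii) Matching positive results.** An Efron–Stein inequality with any constant, and with no assumption on conditional laws, implies uniform convergence in VC dimension one and in finite Littlestone dimension (Theorem 8).

## 2 Notation and preliminaries

Write $[n]=\{1,\dots,n\}$. Domains are countable and all laws have finite support. We identify a set with its indicator function.

**Generalization.** A sample is a random vector $X=(X_1,\dots,X_n)\in\mathcal Z^n$. Its empirical measure is $\mu_X$, and its average marginal is $\mu=\mathbb E\mu_X$. The generalization gap of $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ is
$$\Delta_{\mathcal H}(X)=\sup_{h\in\mathcal H}|\mu_X(h)-\mu(h)|.$$
A *proper learner* receives $X$ labelled by an unknown $h^*\in\mathcal H$ and returns some $\hat h\in\mathcal H$, possibly at random. As in [9], its error is $\mu(\hat h\ne h^*)$.

**Dimensions.** The VC dimension of $\mathcal H$ is the largest size of a set on which $\mathcal H$ realizes all labellings. The Littlestone dimension is the optimal mistake bound for deterministic realizable online prediction of $\mathcal H$.

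**Pinnings and correlation.** A *pinning* of a finite random family $(\xi_t)$ conditions on a value of $\xi_B=(\xi_t)_{t\in B}$ that has positive probability. The set $B$ may be empty. The family is *$\theta$-decoupled* if, under every pinning, all disjoint index sets $I,J$ and all functions $\phi,\psi$ satisfy
$$|\operatorname{Cov}(\phi(\xi_I),\psi(\xi_J))|\le\theta\sqrt{\operatorname{Var}\phi(\xi_I)\operatorname{Var}\psi(\xi_J)}.$$

**Spectral and concentration conditions.** We use three inequalities, each with a constant $\kappa$. The first two are
$$\operatorname{Var}\sum_i g_i(X_i)\le\kappa\sum_i\operatorname{Var}g_i(X_i)\quad\text{for all }g_1,\dots,g_n,\tag{SI}$$
$$\operatorname{Var}\Phi(X)\le\kappa\sum_i\mathbb E\operatorname{Var}(\Phi(X)\mid X_{-i})\quad\text{for all }\Phi.\tag{ES}$$
The third concerns functions $\Phi$ that change by at most $b_i$ when coordinate $i$ changes:
$$\mathbb E e^{s(\Phi-\mathbb E\Phi)}\le\exp\Big(\frac{\kappa s^2}{8}\sum_i b_i^2\Big)\quad\text{for all }s\in\mathbb R.\tag{BD}$$
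Condition (SI) under every pinning is spectral independence with parameter $\kappa-1$. Independent coordinates satisfy all three with $\kappa=1$. In that case (ES) and (BD) are the Efron–Stein and McDiarmid inequalities [5].

**Definition 1 (Nearly independent).** A sample is *$\lambda$-nearly independent* if it is $\lambda$-decoupled and satisfies (SI), (ES) and (BD) with $\kappa=1+\lambda$ under every pinning.

## 3 Failure of uniform convergence: From subspaces to samples

**Theorem 1 (Spectral independence does not suffice).** *There is a class $\mathcal H$ of VC dimension two such that the following hold for every $n\ge1$ and $\lambda\in(0,1)$.*

1. *Some exchangeable, $\lambda$-nearly independent sample of size $n$ has $\Delta_{\mathcal H}(X)\ge1-\lambda$ almost surely.*
2. *For every proper learner, there are a target $h^*\in\mathcal H$ and an exchangeable, $\lambda$-nearly independent sample of size $n$ on which its expected error is at least $1-\lambda$.*

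The proof is in Appendix C.4. Three features of the statement matter.

First, $\lambda$ may be chosen after $n$. No decay of the spectral parameter with the sample size, however fast, restores uniform convergence.

Second, the conclusion holds despite optimal conditional concentration. The compression argument of [9] assumes both conditional concentration and a bound on how far conditioning can shift a mean. Our example shows that the latter assumption cannot be dropped, because an overfitting hypothesis will be determined by a single observation.

Third, the VC dimension stays bounded while $n$ grows. A simple candidate with this feature is a sample of points on a random line in a finite plane, with the class of all lines. However, two disjoint pairs of observations typically both reveal the line, so the sample is far from decoupled. Our construction must let the sample reveal a small set containing it, while disjoint parts of the sample remain almost uncorrelated.

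### 3.1 VC dimension through intersections of subspaces

Observations will be cosets of subspaces, and hypotheses will be indexed by points.

**Definition 2 (Tame family).** Let $V$ be a finite-dimensional space over a finite field $\mathbb F$. A family $\mathcal L$ of subspaces is *tame* if it contains $0$, is closed under intersection, and satisfies the following, with repetitions allowed.

- (T1) Any three members are spanned by subsets of a single basis of $V$.
- (T2) Among any three members, one contains the intersection of the other two.
- (T3) No two members span $V$.

A *flat* is a coset of a member of $\mathcal L$. In particular, points are flats. Tameness is preserved when scalars are extended from $\mathbb F$ to a finite field $K$. We write $V_K$ for the extended space.

**Proposition 2 (Three flats are never shattered).** *Among any three flats of a tame family, one contains the intersection of the other two. Consequently, the hypotheses $h_a(x)=\mathbf 1[a\in x]$, $a\in V$, shatter no three flats.*

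### 3.2 Adding one level at a time

Let $W_1\subseteq\dots\subseteq W_L$ be a random chain in $\mathcal L$, and put $W_0=0$. Draw $c$ uniformly from $V$, independently of the chain. The associated *flat chain* is
$$x_t=c+W_t,\qquad t=0,\dots,L.$$
When $B$ is empty, we use the convention $W_{\min B}=x_{\min B}=V$.

**Definition 3 (Spread chain).** The chain is *$\delta$-spread* if, under every pinning of $W_B$ with $B\subseteq[L]$, each fixed nonzero linear functional on $W_{\min B}$ vanishes on $W_1$ with probability at most $\delta$.

**Proposition 3 (Adding a level).** *If $(W_t)_{t\in[L]}$ is $\theta$-decoupled and $\delta$-spread, then $(x_0,\dots,x_L)$ is $(\theta+\sqrt\delta)$-decoupled. Given $x_B$, the point $c$ is uniform on $x_{\min B}$.*

To repeat this step, we must turn flats back into subspaces. We replace each flat by the span of the evaluations at its points, acting on a space of polynomials. Low degree makes the new chain spread, and the following property makes the new family tame.

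**Lemma 4 (Gluing on three flats).** *For every tame family there is an integer $r$ with the following property. For every finite extension $K$ with $|K|>r$, there is a $K$-linear space $\mathcal C$ of polynomials on $V_K$, of degree at most $r$ and containing the constants, such that:*

> *if $x_1,x_2,x_3$ are any flats in $V_K$, and $g_1,g_2,g_3\in\mathcal C$ satisfy $g_i=g_j$ on $x_i\cap x_j$ for all $i,j$, then some $g\in\mathcal C$ equals $g_i$ on $x_i$ for every $i$.*

It is essential that $r$ does not depend on $K$. The space of all polynomials of degree at most $r$ would not work, since restrictions to parallel flats have the same degree-$r$ part.

**Proposition 5 (Long decoupled chains).** *For all $L\ge1$ and $\delta\in(0,1)$, there is a tame family over a field with at least $1/\delta$ elements, and a random chain of $L$ nonzero members that is $L\sqrt\delta$-decoupled and $\delta$-spread. Moreover, $\Pr(v\in W_L)\le\sqrt\delta$ for every $v\neq0$.*

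Propositions 2 and 3 are proved in Appendix C.1, Lemma 4 in Appendix C.2, and Proposition 5 in Appendix C.3.

### 3.3 From chains to samples

It remains to observe the chain at random levels.

**Proposition 6 (Sampling the levels).** *Let $(\xi_t)_{t\in[L]}$ be $\theta$-decoupled, and let $\tau_1,\dots,\tau_n$ be i.i.d. uniform on $[L]$ and independent of $\xi$. If $\lambda\in(0,1)$ and*
$$\rho:=\sqrt{\theta+n^2/L}\le\frac{\lambda}{4n}e^{-8n/\lambda},\tag{1}$$
*then the sample $X_i=(\tau_i,\xi_{\tau_i})$ is exchangeable and $\lambda$-nearly independent.*

The proof is in Appendix C.4. For a flat chain, all observed flats contain $c$, whereas an independent flat rarely does. This produces the gap in Theorem 1.

## 4 Generalization from variance bounds alone

We now turn to classes for which (ES) is enough. The relevant property is that a large gap has a *witness* that can be reproduced from a few observations.

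**Proposition 7 (Reproducible witnesses).** *Let $X$ satisfy (ES) with constant $\kappa$. Let $G$ be a randomized map from $\mathcal Z^m$ to $\{0,1\}^{\mathcal Z}$, which may depend on $\mu$. Suppose that for every distribution $\nu$ on the support of $\mu$ with $\sup_{h\in\mathcal H}|\nu(h)-\mu(h)|>\varepsilon$, some $g$ satisfies*
$$|\nu(g)-\mu(g)|\ge\varepsilon/8,\qquad\Pr_{S\sim\nu^m}(G(S)=g)\ge\eta.$$
*Then*
$$\Pr(\Delta_{\mathcal H}(X)>\varepsilon)\le\frac{\kappa}{n}\Big(\frac{4m^2}{\eta^2}+\frac{32}{\eta\varepsilon^2}\Big).$$

We construct such witnesses directly in VC dimension one. For Littlestone classes they come from the globally stable learner of Bun, Livni and Moran [6].

**Theorem 8 (Uniform convergence under Efron–Stein).** *Let $X$ satisfy (ES) with constant $\kappa$, and let $\varepsilon\in(0,1)$.*

1. *If $\mathcal H$ has VC dimension at most one, then $\Pr(\Delta_{\mathcal H}(X)>\varepsilon)\le C\kappa/(n\varepsilon^4)$ for an absolute constant $C$.*
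2. *If $\mathcal H$ has Littlestone dimension $\ell<\infty$, then $\Pr(\Delta_{\mathcal H}(X)>\varepsilon)\le C(\ell,\varepsilon)\,\kappa/n$.*

Both results are proved in Appendix C.5. Neither bound depends on the size of the support. The first shows that the dimension in Theorem 1 cannot be lowered. The second shows that every counterexample must have infinite Littlestone dimension.

## 5 Conclusion

Spectral independence, together with essentially optimal concentration under every conditioning, does not imply uniform convergence over VC classes. The failure begins exactly at VC dimension two and affects every proper learner. The guarantees known under Dobrushin's condition therefore do not extend to its spectral relaxation.

**Limitations & Future work.** Theorem 1 does not rule out improper learners. We do not know whether every VC class is improperly learnable under spectral independence. We also do not address approximate tensorization of entropy, which is stronger than (ES). The supports in our construction grow very quickly with $n$, so the result does not exclude bounds that depend on the alphabet size. Finally, we have not optimized the rates in Theorem 8.

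# Appendix

## A Additional related works

Adams and Nobel [1] prove uniform convergence over VC classes for each fixed stationary ergodic process, without a rate. Theorem 1 is consistent with this, since it concerns guarantees that are uniform over the law of the sample.

We use the covariance form of spectral independence [7]. The variant in [12] is built from total variation influences, and our counterexample does not apply to it. Decoupling is a version, for groups of coordinates, of the $\varepsilon$-product condition of Gur, Lifshitz and Liu [13].

Several ingredients have classical precedents. Passing to cosets in order to add a level resembles Danzer's power construction [10], Wenger's graphs [19] and coset complexes [14]. Deriving expansion from the distance of a linear code by Fourier analysis is standard for abelian Cayley graphs [2]. Closures of linear spaces in products of projective spaces are studied in [4, 15]. Our contribution is a recursion that preserves both conditional expansion and VC dimension two.

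## B Regularity and global stability

Besides the inequalities for independent coordinates in Section 2, we use three published results.

**Schwartz–Zippel lemma.** A nonzero polynomial of degree at most $r$ vanishes on at most an $r/|K|$ fraction of $K^d$.

**Mumford's theorem [17, Lecture 14].** Fix an algebraically closed field, an integer $N$ and a polynomial $Q$. There is $k_0$ such that every closed subscheme $Z\subseteq\mathbb P^N$ with Hilbert polynomial $Q$ has $H^1(\mathbb P^N,\mathcal I_Z(k))=0$ for all $k\ge k_0$. In particular, every global section of $\mathcal O_Z(k)$ is then the restriction of a form of degree $k$.

**Global stability [6].** For all $\ell$ and $\alpha>0$ there are $m$ and $\eta_0>0$, depending only on $\ell$ and $\alpha$, with the following property. Every class of Littlestone dimension $\ell$ has a randomized learner $A$ such that, for each realizable distribution $D$, some binary function $g$ has error at most $\alpha$ and $\Pr_{S\sim D^m}(A(S)=g)\ge\eta_0$.

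## C Proofs

### C.1 Flats and flat chains

**Proof of Proposition 2.** If two of the flats are disjoint, the third contains their intersection. Otherwise, use the basis from (T1). Each flat prescribes the values of some coordinates, and pairwise intersection makes these prescriptions consistent. The three flats therefore have a common point. Translate it to the origin and apply (T2). Finally, if $x_1\cap x_2\subseteq x_3$, then no $h_a$ gives the labelling $(1,1,0)$. ∎

**Proof of Proposition 3.** Pin $x_B$, where $B\subseteq\{0,\dots,L\}$. This event prescribes $W_B$ and requires $c$ to lie in the pinned flat $x_{\min B}$. Hence the subspace chain has its law given $W_B$, and $c$ is independent of it and uniform on $x_{\min B}$. After a translation, we may assume that this flat is the fixed subspace $H=W_{\min B}$.

Let $I,J$ be disjoint and nonempty. By symmetry, assume $0\notin J$. Let $\phi(x_I)$ and $\psi(x_J)$ have mean zero. Expand them in the additive characters of $H$:
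$$\phi=\sum_\chi\phi_\chi(W_I)\chi(c),\qquad\psi=\sum_\chi\psi_\chi(W_J)\chi(c).$$
We claim that
$$|\mathbb E\psi_\chi|\le\sqrt\delta\,\|\psi_\chi\|_2\quad\text{for every }\chi.\tag{2}$$
For the trivial character, the left side is $|\mathbb E\psi|=0$.

If $\chi$ is nontrivial, then $H\ne0$, so $0\notin B$ and $W_1\subseteq H$. Since $0\notin J$, translating $c$ by an element of $W_1$ leaves $x_J$ unchanged. Thus $\psi_\chi(W_J)=0$ unless $\chi$ is trivial on $W_1$. Write $\chi=\chi_0\circ f$, where $\chi_0$ is a nontrivial additive character of $\mathbb F$ and $f$ is a nonzero linear functional on $H$. Then $\chi$ is trivial on $W_1$ exactly when $f$ vanishes there. This has probability at most $\delta$, and Cauchy–Schwarz gives (2).

Decoupling bounds an operator norm, so it also applies to complex functions. Together with (2), it gives
$$|\mathbb E\phi_\chi\overline{\psi_\chi}|\le|\mathbb E\phi_\chi|\,|\mathbb E\psi_\chi|+\theta\|\phi_\chi\|_2\|\psi_\chi\|_2\le(\sqrt\delta+\theta)\|\phi_\chi\|_2\|\psi_\chi\|_2.$$
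Sum over $\chi$. Parseval's identity and Cauchy–Schwarz yield $|\mathbb E\phi\psi|\le(\theta+\sqrt\delta)\|\phi\|_2\|\psi\|_2$. ∎

### C.2 Gluing

**Proof of Lemma 4.** We first work over the algebraic closure $\overline{\mathbb F}$. The plan is to compactify $V$ so that disjoint flats stay disjoint, glue locally, and apply Mumford's theorem.

*The compactification.* For $W\in\mathcal L$, let $\mathbb P_W$ be the projective completion of the affine space $V/W$. Let $Y$ be the reduced closure of the diagonal image of $V$ in the finite product $\prod_{W\in\mathcal L}\mathbb P_W$. Embed this product in $\mathbb P^N$ by the Segre map. The variety $Y$ is integral. Translations of $V$ extend to projective linear maps that preserve $Y$.

Let $p_W:Y\to\mathbb P_W$ be the projection, and let $Y_W=p_W^{-1}(V/W)$, an open subset of $Y$. Because the graph of a morphism is closed, $Y_0=V$.

Let $F_W$ be the scheme-theoretic fibre of $p_W$ over $0$, and choose a linear section $\sigma:V/W\to V$. Since $p_W$ commutes with translations, $(y,u)\mapsto y+\sigma(u)$ is an isomorphism
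$$F_W\times V/W\cong Y_W.\tag{3}$$
It follows that $F_W$ is integral. It is closed in $Y$ and meets the open set $V$ in $W$, so $F_W=\overline W$. By translation, the closure of a coset $x$ of $W$ is the fibre of $p_W$ over the point $x\in V/W$. In particular, $\overline x\subseteq Y_W$.

Suppose that $W\subseteq W'$ are both in $\mathcal L$. On $Y_W$, the map $p_{W'}$ is $p_W$ followed by the quotient map, since this holds on the dense subset $V$. Therefore, in the coordinates (3), every coset $x$ of $W'$ satisfies
$$\overline x\cap Y_W=\overline W\times(x/W).\tag{4}$$
Next let $W=\bigcap_iW_i$ with all $W_i\in\mathcal L$. The map $V/W\to\prod_iV/W_i$ has a linear left inverse. By density again, this inverse expresses $p_W$ in terms of the $p_{W_i}$ on $\bigcap_iY_{W_i}$. Hence
$$\bigcap_iY_{W_i}\subseteq Y_W.\tag{5}$$

*Local gluing.* Let $x_1,x_2,x_3$ be cosets of $W_1,W_2,W_3\in\mathcal L$. For nonempty $R\subseteq[3]$, write $x_R=\bigcap_{i\in R}x_i$. This is either empty or a coset of $W_R=\bigcap_{i\in R}W_i$. Let $Z$ be the reduced union of the $\overline{x_i}$. We claim that the sequence of alternating restriction maps
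$$0\to\mathcal O_Z\to\bigoplus_i\mathcal O_{\overline{x_i}}\to\bigoplus_{i<j}\mathcal O_{\overline{x_{ij}}}\to\mathcal O_{\overline{x_{123}}}\to0\tag{6}$$
is exact.

Fix a closed point $y\in Z$, and put $S=\{i:y\in\overline{x_i}\}$ and $W=W_S$. Terms with $R\not\subseteq S$ vanish near $y$. By (5), $y\in Y_W$. By (4), the affine subspaces $x_i/W$ with $i\in S$ all contain $p_W(y)$. Take this point as the origin of $V/W$. By (T1), these subspaces are then coordinate subspaces for a single system of coordinates $t_1,\dots,t_d$.

By (4), near $y$ we may work in a ring $A[t_1,\dots,t_d]$, where $A$ is the coordinate ring of an affine open subset of $\overline W$. The ideal of each $\overline{x_i}$, $i\in S$, is generated by some of the variables. For $R\subseteq S$, the ideal of $\overline{x_R}$ is the sum of these ideals over $i\in R$.

Thus (6) splits as a direct sum over monomials. For a given monomial, let $J\subseteq S$ consist of the indices $i$ for which it is nonzero on $\overline{x_i}$. The monomial is nonzero on $\overline{x_R}$ exactly when $R\subseteq J$. Its summand is zero if $J$ is empty. Otherwise it is the augmented cochain complex of the simplex on $J$ with coefficients in $A$, which is exact. This proves the claim.

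*A uniform degree.* Each nonempty $\overline{x_R}$ is projectively equivalent to $\overline{W_R}$, and $\mathcal L$ is finite. By (6), only finitely many Hilbert polynomials occur for $Z$ as the three flats vary. Mumford's theorem therefore provides one degree $k\ge1$ that works for all of them.

On $V$, the Segre coordinates are the products $\prod_{W\in\mathcal L}l_W$, where each $l_W$ is $1$ or a coordinate on $V/W$. We choose these coordinates over $\mathbb F$. Let $\overline{\mathcal C}$ be the span of all products of $k$ Segre coordinates. It contains the constants, and its members have degree at most $r:=k|\mathcal L|$.

Suppose that $g_1,g_2,g_3\in\overline{\mathcal C}$ agree on pairwise intersections. Forms of degree $k$ representing them then agree on the reduced closures $\overline{x_{ij}}$. By (6), twisted by $\mathcal O(k)$, they define a section of $\mathcal O_Z(k)$. This section is the restriction of a single form, which gives the required $g\in\overline{\mathcal C}$.

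*Descent to $K$.* Let $\mathcal C$ be the $K$-span of the same products. Since $|K|>r$, two members of $\mathcal C$ that agree at the $K$-points of a flat agree on it as polynomials. Flats defined over $K$ that meet over $\overline{\mathbb F}$ also meet over $K$. The conditions on $g$ thus form a linear system over $K$ that is solvable over $\overline{\mathbb F}$, and hence over $K$. ∎

### C.3 Long chains

**Proof of Proposition 5.** We use induction on $L$. Start from $L=0$, with $V=\mathbb F_2$, $\mathcal L=\{0\}$ and the empty chain. The inductive step uses only tameness, decoupling and spread, which hold trivially in this case.

Given the chain of length $L$, take $r$ from Lemma 4, and choose a finite extension $K$ with $|K|>(r+2)/\delta$. Extend all subspaces to $K$. This does not affect decoupling.

The chain also remains $\delta$-spread. Indeed, restrict a nonzero $K$-linear functional to the original $\mathbb F$-space $W_{\min B}$, and expand its values in an $\mathbb F$-basis of $K$. Some component is nonzero, and this component vanishes on $W_1$ whenever the functional does. By Proposition 3, the flat chain in $V_K$ is $(L+1)\sqrt\delta$-decoupled.

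Let $\mathcal C$ be as in Lemma 4, and put $V'=\mathcal C^*$. For $a\in V_K$, define $\mathrm{ev}_a\in V'$ by $\mathrm{ev}_a(g)=g(a)$. If $x$ is a flat or the empty set, let
$$U_x=\operatorname{span}\{\mathrm{ev}_a:a\in x\},\qquad I_x=\{g\in\mathcal C:g|_x=0\}.$$
These two spaces are annihilators of each other. Let $\mathcal L'$ consist of all the spaces $U_x$. It contains $U_\emptyset=0$.

*Intersections and (T2).* Let $x,y$ be flats and let $g\in I_{x\cap y}$. Glue $0$ on $x$ to $g$ on $y$. The result $g'$ has $g'\in I_x$ and $g-g'\in I_y$. Thus $I_{x\cap y}=I_x+I_y$, or equivalently
$$U_x\cap U_y=U_{x\cap y}.\tag{7}$$
So $\mathcal L'$ is closed under intersection, and (T2) follows from Proposition 2.

*Property (T1).* Suppose that $g$ vanishes on $x\cap z$ and on $y\cap z$. Gluing $0,0,g$ on $x,y,z$ shows that $g\in(I_x\cap I_y)+I_z$. Hence $I_{x\cap z}\cap I_{y\cap z}=(I_x\cap I_y)+I_z$. Taking annihilators and using (7) gives
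$$(U_x\cap U_z)+(U_y\cap U_z)=(U_x+U_y)\cap U_z.\tag{8}$$
This identity is trivial if one of the three sets is empty.

Choose a basis of the triple intersection. Extend it to each pairwise intersection, and then to each of $U_x,U_y,U_z$. The number of vectors chosen is the inclusion–exclusion sum of the dimensions. By (8), this equals $\dim(U_x+U_y+U_z)$. The vectors are therefore independent and extend to a basis of $V'$.

*Property (T3).* If $a\notin x\cup y$, gluing $0,0,1$ on $x,y,\{a\}$ shows that $\mathrm{ev}_a\notin U_x+U_y$. Such a point exists, because two flats cover at most a fraction $2/|K|<1$ of $V_K$. This proves (T3). Taking $x=y$ shows that $\mathrm{ev}_a\in U_x$ only if $a\in x$, so the map $x\mapsto U_x$ is injective.

*The new chain.* Set $W'_{t+1}=U_{x_t}$ for $t=0,\dots,L$. These spaces are nonzero because $1\in\mathcal C$. By injectivity, the new chain is $(L+1)\sqrt\delta$-decoupled, and its pinnings are those of the flat chain.

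Under a pinning of $x_B$, a nonzero functional on $U_{x_{\min B}}$ is given by some $g\in\mathcal C$ that is not identically zero on $x_{\min B}$. For empty $B$, read $U_{V_K}=V'$. The functional vanishes on $W_1'$ exactly when $g(c)=0$. Since $c$ is uniform on $x_{\min B}$, the Schwartz–Zippel lemma bounds this probability by $r/|K|\le\delta$. Thus the new chain is $\delta$-spread.

Finally, let $\tilde x_L=\tilde c+\tilde W_L$ be an independent copy of $x_L$. For nonzero $v\in V'$, equation (7) and property (T3) for $\mathcal L$ give
$$\Pr(v\in W'_{L+1})^2\le\Pr(x_L\cap\tilde x_L\ne\emptyset)=\Pr(c-\tilde c\in W_L+\tilde W_L)\le1/|K|\le\delta.\qquad∎$$

### C.4 Sampling and the main theorem

**Proof of Proposition 6.** The observations are i.i.d. given $\xi$, hence exchangeable. Fix a pinning of $X$ and work under it throughout. It pins $\xi$ at the observed levels, while the remaining $\tau_i$ stay i.i.d. uniform and independent of $\xi$.

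Let $T$ be the set of these remaining levels. Let $E_T$ denote conditional expectation given $\xi_T$, which is an orthogonal projection on functions of $\xi$. Put $M=\mathbb E_TE_T$. An independent copy $T'$ meets $T$ with probability at most $n^2/L$. For every centred function $u(\xi)$, decoupling therefore gives
$$\|Mu\|_2^2=\mathbb E_{T,T'}\langle E_Tu,E_{T'}u\rangle\le(\theta+n^2/L)\|u\|_2^2.$$
Consequently,
$$\|\mathbb E[u\mid X]\|_2^2=\mathbb E_T\|E_Tu\|_2^2=\langle u,Mu\rangle\le\rho\|u\|_2^2.$$
Passing to the adjoint operator yields, for every $\Phi$,
$$\operatorname{Var}\mathbb E[\Phi(X)\mid\xi]\le\rho\operatorname{Var}\Phi(X).\tag{9}$$

*Decoupling.* Functions of disjoint subsamples are independent given $\xi$. Their covariance is thus the covariance of their conditional means. By (9) and Cauchy–Schwarz, their correlation is at most $\rho\le\lambda$.

*Conditions (ES) and (SI).* Apply the Efron–Stein inequality given $\xi$, and use that further conditioning reduces expected variance. With (9), this gives
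$$\operatorname{Var}\Phi\le\sum_i\mathbb E\operatorname{Var}(\Phi\mid X_{-i})+\rho\operatorname{Var}\Phi.$$
Since $\rho\le\lambda/4$, we have $(1-\rho)^{-1}\le1+\lambda$, which proves (ES). Applying (ES) to $\sum_ig_i(X_i)$ proves (SI).

*Condition (BD).* Normalize so that $\sum_ib_i^2=1$, and let $R=\mathbb E[\Phi\mid\xi]-\mathbb E\Phi$. The oscillation of $\Phi$ is at most $\sqrt n$. Hence $|R|\le\sqrt n$, and $\mathbb ER^2\le\rho n$ by (9).

If $|s|\ge8\sqrt n/\lambda$, then $\mathbb Ee^{sR}\le e^{|s|\sqrt n}\le e^{\lambda s^2/8}$. Otherwise, Taylor's formula and (1) give
$$\mathbb Ee^{sR}\le1+\tfrac12s^2\rho n\,e^{8n/\lambda}\le e^{\lambda s^2/8}.$$
McDiarmid's inequality given $\xi$ contributes a further factor $e^{s^2/8}$. ∎

**Proof of Theorem 1.** It suffices to treat $\lambda=1/j$ for integers $j\ge2$. For each pair $(n,j)$, choose $L$ large and then $\delta$ small, so that (1) holds with $\theta=(L+1)\sqrt\delta$ and so that $\delta+\sqrt\delta\le\lambda$. Take the space $V$, the family and the chain from Proposition 5.

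Define a *block* of the domain to consist of all pairs $(t,x)$, where $t\in[L]$ and $x$ is a flat. For $a\in V$, let $h_a(t,x)=\mathbf 1[a\in x]$ on this block, and let $h_a=0$ elsewhere. Let $\mathcal Z$ be the disjoint union of the blocks over all $(n,j)$, and let $\mathcal H$ consist of all these hypotheses.

A shattered set must receive the all-one labelling, so it lies within one block. By Proposition 2, the VC dimension is at most two. Theorem 8 and part 1 below show that it is exactly two.

*Part 1.* By Proposition 3, the flat chain is $\theta$-decoupled. By Proposition 6, the sample $X_i=(\tau_i,x_{\tau_i})$ is exchangeable and $\lambda$-nearly independent. Any point $a$ of the smallest observed flat satisfies $\mu_X(h_a)=1$. On the other hand, every $W_t$ is a proper subspace, so each fixed $a\in V$ satisfies
$$\mu(h_a)=\Pr(a-c\in W_{\tau_1})\le1/|\mathbb F|\le\delta.$$
Hence $\Delta_{\mathcal H}(X)\ge1-\lambda$ almost surely.

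*Part 2.* For $a\in V$, let $P_a$ be the law of the same sample given $c=a$. This is a pinning of $x_0$, so $(x_1,\dots,x_L)$ remains $\theta$-decoupled. By Proposition 6, $P_a$ is exchangeable and $\lambda$-nearly independent. Take $h_a$ as the target, so that all labels equal $1$.

For $a'\ne a$, a fresh observation from the marginal of $P_a$ is labelled $1$ by $h_{a'}$ with probability at most $\Pr(a'-a\in W_L)\le\sqrt\delta$. Hypotheses from other blocks never label it $1$. Thus every hypothesis other than the target has error at least $1-\sqrt\delta$.

Now draw $a$ uniformly from $V$. Given the labelled sample, $a$ is uniform on the smallest observed flat, by Proposition 3. This flat has at least $|\mathbb F|\ge1/\delta$ points, because $W_1\ne0$. Any proper learner therefore returns the target with probability at most $\delta$. For some $a$, its expected error is at least $(1-\delta)(1-\sqrt\delta)\ge1-\lambda$. ∎

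### C.5 Positive results

Throughout this subsection, restrict the domain and all functions to the finite support of $\mu$. For any fixed binary function $g$, condition (ES) gives
$$\operatorname{Var}\mu_X(g)\le\kappa/(4n).\tag{10}$$

**Proof of Proposition 7.** Let $p(X)$ be the probability vector with entries $p_g(X)=\Pr_{S\sim\mu_X^m}(G(S)=g)$, and let $\bar p=\mathbb Ep(X)$. Changing one observation changes $\mu_X^m$ by at most $m/n$ in total variation. It therefore changes $p(X)$ by at most $\sqrt2\,m/n$ in Euclidean norm.

Write each conditional variance as half the expected squared difference between two conditionally independent copies. Summing (ES) over $g$ then gives
$$\mathbb E\|p(X)-\bar p\|_2^2\le\kappa m^2/n.$$
So $\|p(X)-\bar p\|_2\le\eta/2$ except with probability at most $4\kappa m^2/(n\eta^2)$.

When this inequality holds and $\Delta_{\mathcal H}(X)>\varepsilon$, the witness for $\nu=\mu_X$ belongs to the deterministic list $\{g:\bar p_g\ge\eta/2\}$. This list has at most $2/\eta$ members. By (10) and Chebyshev's inequality, each member deviates by at least $\varepsilon/8$ with probability at most $16\kappa/(n\varepsilon^2)$. A union bound completes the proof. ∎

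**Proof of Theorem 8, part 1.** Fix $h_0\in\mathcal H$ and write $h=h_0+(h\setminus h_0)-(h_0\setminus h)$. The classes $\{h\setminus h_0\}$ and $\{h_0\setminus h\}$ have VC dimension at most one and contain $\emptyset$. The term $h_0$ is controlled by (10). At the cost of an absolute constant, we may therefore assume that $\emptyset\in\mathcal H$.

Let $\mathcal H_z=\{h\in\mathcal H:z\in h\}$. No pair of points is shattered and the labelling $(0,0)$ occurs, so any two of these sets are nested or disjoint. Define the depth $d(z)=|\mathcal H\setminus\mathcal H_z|$. If $z\in h$ and $d(z)\ge t$, then
$$h\cap\{d\le t\}=\{y:\mathcal H_y\supseteq\mathcal H_z,\ d(y)\le t\}=:g_{z,t}.\tag{11}$$
Indeed, for $y\in h$ the sets $\mathcal H_y$ and $\mathcal H_z$ are nested, and $\mathcal H_y\subsetneq\mathcal H_z$ would force $d(y)>t$. Conversely, $\mathcal H_y\supseteq\mathcal H_z$ implies $y\in h$.

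Let $k=\lceil8/\varepsilon\rceil$. Define cuts $t_0=\min d$ and $t_j=\min\{t:\mu(d\le t)\ge j/k\}$ for $j\in[k]$. Then $t_k=\max d$, and each *band* $\{t_{j-1}<d<t_j\}$ has $\mu$-mass at most $\varepsilon/8$.

The map $G$ uses $m=1$. With probability $1/2$, it outputs one of the $k$ bands uniformly at random. Otherwise it draws $z$ from $(\nu+\mu)/2$, using either its input or a fresh draw from $\mu$. It then outputs $g_{z,t_j}$ for a uniform $j\in\{0,\dots,k\}$.

Suppose that $|\nu(h)-\mu(h)|>\varepsilon$. A band of $\nu$-mass at least $\varepsilon/4$ is a witness, and it is output with probability at least $1/(2k)$. If there is no such band, let $t$ be the largest cut with
$$(\nu+\mu)(h\cap\{d\ge t\})\ge\varepsilon/4.$$
The cut $t_0$ satisfies this inequality, so $t$ exists. Put $g=h\cap\{d\le t\}$. The set $h\setminus g$ is covered by one band together with the part of $h$ at or beyond the next larger cut. Hence $(\nu+\mu)(h\setminus g)\le3\varepsilon/8+\varepsilon/4$, which gives $|\nu(g)-\mu(g)|\ge3\varepsilon/8$.

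By (11), $G$ outputs $g$ with probability at least $\eta=\varepsilon/(16(k+1))\ge\varepsilon^2/160$. Proposition 7 gives the claim. ∎

**Proof of Theorem 8, part 2.** Take the globally stable learner $A$ from Appendix B with $\alpha=\varepsilon/4$. The map $G$ replaces each of its $m$ input points, independently with probability $1/2$, by a draw from $\mu$. It then labels the points uniformly at random and runs $A$.

Suppose that $|\nu(h)-\mu(h)|>\varepsilon$. With probability $2^{-m}$, independently of the points, all labels agree with $h$. On this event, $A$ receives an i.i.d. sample from $(\nu+\mu)/2$ labelled by $h$. Hence, with probability at least $2^{-m}\eta_0$, the map $G$ outputs one particular function $g$ with
$$\nu(g\ne h)+\mu(g\ne h)\le\varepsilon/2.$$
This function satisfies $|\nu(g)-\mu(g)|\ge\varepsilon/2$, so Proposition 7 applies. ∎
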